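\documentclass[11pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, bm, booktabs, enumitem, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bfseries The Sharp H\"older Inequality for Joint Cumulants of High Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best constant in the inequality $|\kappa(X_1,\dots,X_n)|\le C\prod_i\|X_i\|_{p_i}$, where $\sum_i1/p_i\le1$, whenever all exponents are at least a fixed $p_*>1$ and $n\ge n_0(p_*)$. The variables may be unbounded, complex-valued and arbitrarily dependent. We show that every extremizer is a function of a single coin toss, so that the constant is an explicit maximum over one real parameter. For even $n$ it equals the Euler zigzag number $A_{n-1}\sim2(n-1)!\,(2/\pi)^n$. For odd $n$ the coin is biased and the constant is $A_{n-1}\bigl(1-\pi^2/(8n)+O(n^{-2})\bigr)$.

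The threshold $n_0$ is not explicit. For every $n\ge3$ and exponents $p_i\ge2$ we prove the explicit bound $C\le\bigl(1+10/(n-1)\bigr)A_{n-1}$, and for symmetric vectors we obtain the best constant at every even order. The proofs combine an operator Riccati equation, a rigidity theorem and a variational argument.
\end{abstract}

\section{Introduction}

The joint cumulant of $n$ random variables is
\[
\kappa(X_1,\dots,X_n)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\E\Bigl[\prod_{i\in S}X_i\Bigr],
\]
where $\pi$ runs over the partitions of $[n]=\{1,\dots,n\}$. Joint cumulants are the coefficients of multivariate Edgeworth expansions and the connected correlation functions of statistical mechanics. For $n=2$ one obtains the covariance, whose largest possible size is given by the Cauchy--Schwarz inequality. This paper is about the corresponding sharp inequality at higher orders.

Call $\bm p=(p_1,\dots,p_n)\in[1,\infty]^n$ \emph{admissible} if $\sum_i1/p_i\le1$. Let $C(\bm p)$ be the least constant such that
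\begin{equation}\label{eq:holder}
|\kappa(X_1,\dots,X_n)|\le C(\bm p)\prod_{i=1}^n\|X_i\|_{p_i}
\end{equation}
for all complex-valued $X_i\in L^{p_i}$ on any probability space. An \emph{extremizer} is a vector with nonzero components for which equality holds. H\"older's inequality, applied to each partition, shows that $C(\bm p)$ is finite. To find its value one has to account exactly for the cancellation between partitions.

\paragraph{Related Work.}
\emph{Moment bounds} for one centered variable go back to the coefficient $n^n$ in \cite{PR} and to the coefficient $(n-1)!$ of Bikjalis (see \cite{Bobkov}). Our starting point is the work of Zhang \cite{Zhang}, who proves \eqref{eq:holder} for $p_1=\dots=p_n=n$ with coefficients of order $(n-1)!/r^n$. The rate is $r=\ln2$ for raw moments, $r\approx1.146$ for central moments and $r\approx1.317$ for symmetric laws. Zhang observes that the Rademacher law has rate $\pi/2$, and suggests that passing $1.317$ requires more information than one absolute moment. Note that a bound for a single variable does not settle the joint problem, because general polarization costs a factor $n^n/n!$.

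\emph{Binary variables} have been studied separately. Bruno, Rota and Torney \cite{BRT} computed examples of their joint cumulants and conjectured an upper bound. For ferromagnetic Ising models in zero field, the monotonicity theorem of Camia, Jiang and Newman \cite{CJN} implies that joint cumulants are largest in modulus when all spins coincide. That argument depends on ferromagnetism.

\emph{Combinatorial identities} suggested our method. Arizmendi, Hasebe, Lehner and Vargas \cite[Corollary~1.6]{AHLV} express cumulants through Boolean cumulants and descents of permutations. Descent counts can in turn be regrouped, by the $cd$-index, into nonnegative terms whose total is a zigzag number \cite{Purtill}. The recursion in Section~\ref{sec:riccati} is an operator form of this regrouping. We derive it directly from the Potapov--Ginzburg transform of scattering theory \cite{AD}. The use of contact sets in Section~\ref{sec:extremal} is classical in moment problems \cite{Kemperman}.

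\paragraph{Our Contribution.}
Define the zigzag numbers by $\sum_kA_kt^k/k!=\sec t+\tan t$. We prove the following for admissible $\bm p$.
\begin{enumerate}[label=(\roman*), leftmargin=*]
\item \textbf{Reduction to one coin.} If all $p_i\ge p_*>1$ and $n\ge n_0(p_*)$, then extremizers exist, each of them takes exactly two values in $\C^n$, and
\[
C(\bm p)=\max_{h\in\R}\ \Bigl|\frac{d^n}{dh^n}\log\cosh h\Bigr|\,\prod_{i=1}^n(\cosh h)^{1/p_i}\Bigl(\cosh\frac h{p_i-1}\Bigr)^{1-1/p_i}.
\]
\item \textbf{Both parities.} In the same range, $C(\bm p)=A_{n-1}$ for even $n$, whatever the exponents. For odd $n$, $C(\bm p)=A_{n-1}\bigl(1-\pi^2/(8n)+O(n^{-2})\bigr)$.
\item \textbf{Every order.} If $n\ge3$ and all $p_i\ge2$, then $C(\bm p)\le\bigl(1+10/(n-1)\bigr)A_{n-1}$. For these exponents, symmetric vectors and even $n$, the best constant is $A_{n-1}$.
\end{enumerate}
In particular, raw absolute moments alone give the optimal rate $\pi/2$, even for $n$ different variables. At large even orders, neither centering nor symmetry improves the constant.

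\paragraph{Organization.}
Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:main} states the theorems and reduces them to the estimates that follow. Section~\ref{sec:riccati} treats the Riccati equation, Section~\ref{sec:rigidity} proves rigidity, and Section~\ref{sec:extremal} identifies the extremizers. Section~\ref{sec:applications} applies the results to independent sums.

\section{Technical Preliminaries}\label{sec:prelim}

Throughout, $\rho=\pi/2$, $p'$ is the exponent dual to $p$, and $x^S=\prod_{i\in S}x_i$.

\subsection{Cumulants and Wick Polynomials}

Let $\bm p$ be admissible and let $X=(X_1,\dots,X_n)$ with $X_i\in L^{p_i}$. In the ring $\C[t_1,\dots,t_n]/(t_1^2,\dots,t_n^2)$ put $M=\E\prod_i(1+t_iX_i)$. For $S\subseteq[n]$ and $x\in\C^n$ define
\[
\kappa_S=[t^S]\log M,\qquad f_S=[t^S]\frac1M,\qquad W_S(x)=[t^S]\frac{\prod_i(1+t_ix_i)}M=\sum_{T\subseteq S}f_{S\setminus T}\,x^T .
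\]
Thus $\kappa_S$ is the joint cumulant of $(X_i)_{i\in S}$, and $W_S$ is their Wick polynomial. Both $\kappa_S$ and $f_S$ are symmetric multilinear forms in these variables. For $|S|\ge2$, $\kappa_S$ is unchanged when constants are added to them. For bounded variables we may replace $\prod_i(1+t_ix_i)$ by $\exp\sum_it_ix_i$ and take ordinary Taylor coefficients.

\begin{lemma}\label{lem:wick}
The following identities hold.
\begin{enumerate}[label=(\roman*), leftmargin=*]
\item $\E W_S(X)=0$ for $S\ne\emptyset$, and $\partial_iW_S=W_{S\setminus\{i\}}$ for $i\in S$.
\item For $j\notin S$, $\kappa_{S\cup\{j\}}=\E[X_jW_S(X)]$ and $f_{S\cup\{j\}}=-\sum_{T\subseteq S}f_T\,\E[X_jW_{S\setminus T}(X)]$.
\item If the law $\mu$ of $X$ is replaced by $(1-s)\mu+s\delta_x$, then the derivative of $\kappa_{[n]}$ at $s=0$ is $W_{[n]}(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the definition of $W_S$. For (ii), write $M=M_0+t_jM_1$ with $M_0,M_1$ free of $t_j$. Then $\log M=\log M_0+t_jM_1/M_0$ and $1/M=1/M_0-t_jM_1/M_0^2$. For (iii), the derivative of $\log M$ is $M^{-1}\prod_i(1+t_ix_i)-1$.
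\end{proof}

We use the multilinear Riesz--Thorin theorem \cite[Theorems~4.4.1 and~5.1.1]{BL}: the logarithm of the norm of a complex multilinear form on $L^{p_1}\times\dots\times L^{p_n}$, computed on simple functions, is convex in $(1/p_1,\dots,1/p_n)$. For admissible exponents our forms are continuous by H\"older's inequality, so their bounds extend from simple functions by density.

\subsection{Zigzag Numbers}

The sequence $A_0,A_1,\dots$ begins $1,1,1,2,5,16,61,272$. We need two classical identities \cite{Stanley,Elkies}:
\begin{gather}
2A_{k+1}=\sum_{j=0}^k\binom kjA_jA_{k-j}\qquad(k\ge1),\label{eq:andre}\\
A_k=2\,k!\,\rho^{-k-1}s_k,\qquad s_k=\sum_{l\ge0}\frac{(-1)^{l(k+1)}}{(2l+1)^{k+1}}\qquad(k\ge0).\label{eq:euler}
\end{gather}
Here $\pi/4\le s_k\le\pi^2/8$ and $s_k=1+O(3^{-k})$. Consequently
\begin{equation}\label{eq:ratio}
\binom kj\frac{A_{k-j}}{A_k}\le\frac{\rho^{j+1}}{j!},\qquad\lim_{k\to\infty}\binom kj\frac{A_{k-j}}{A_k}=\frac{\rho^j}{j!}.
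\end{equation}
Put $B_k=\sum_{j=0}^k\binom kjA_j$. By \eqref{eq:ratio}, $B_k\le\rho e^\rho A_k\le8A_k$.

\subsection{Two-Point Laws}

Let $\eps_h$ be a $\pm1$-valued variable with mean $\tanh h$, and let $\psi=\log\cosh$. The cumulant generating function of $\eps_h$ is $\psi(h+t)-\psi(h)$, so its $n$-th cumulant is $\psi^{(n)}(h)$. For $1<p\le\infty$, the function $b\mapsto\|\eps_h-b\|_p$ on $\C$ has the unique minimizer $b=\tanh\frac h{p-1}$, and its minimum is
\[
(\cosh h)^{-1/p}\Bigl(\cosh\frac h{p-1}\Bigr)^{-(1-1/p)}.
\]
For finite $p$ this follows by differentiation and strict convexity. For $p=\infty$, where $h/(p-1)$ is read as $0$, it follows from $\|\eps_h-b\|_\infty^2\ge1+|b|^2$.

Every nonconstant function of $\eps_h$ has the form $a(\eps_h-b)$. Hence, for $n\ge2$, the best constant in \eqref{eq:holder} among functions of $\eps_h$ is
\[
F_{\bm p}(h)=|\psi^{(n)}(h)|\prod_{i=1}^n(\cosh h)^{1/p_i}\Bigl(\cosh\frac h{p_i-1}\Bigr)^{1-1/p_i}.
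\]
When $F_{\bm p}(h)>0$, it is attained exactly by
\begin{equation}\label{eq:twopoint}
X_i=a_i\Bigl(\eps_h-\tanh\frac h{p_i-1}\Bigr),\qquad a_i\in\C\setminus\{0\}.
\end{equation}

\begin{lemma}\label{lem:twopoint}
Let $p_*>1$. There is $h_0>0$ such that the following hold for all large $n$, uniformly over admissible $\bm p$ with $\min_ip_i\ge p_*$.
\begin{enumerate}[label=(\roman*), leftmargin=*]
\item If $n$ is even, then $F_{\bm p}(h)<F_{\bm p}(0)=A_{n-1}$ for $0<|h|\le h_0$.
\item If $n$ is odd, then $\max_{|h|\le h_0}F_{\bm p}(h)=A_{n-1}\bigl(1-\pi^2/(8n)+O(n^{-2})\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_i1/(p_i-1)\le p_*'$ and $\cosh s\le e^{s^2/2}$. So the product in $F_{\bm p}(h)$ lies between $1$ and $e^{p_*'h^2/2}$. The partial fraction expansion of $\tanh$ gives
\[
\psi^{(n)}(h)=(-1)^{n-1}(n-1)!\sum_{l\in2\mathbb Z+1}(h-\ii l\rho)^{-n}.
\]
Let $|h|\le1$ and write $h=\rho\tan\theta$. The terms $l=\pm1$ add up to $2\rho^{-n}\cos^n\theta\,\cos(n\rho-n\theta)$. Each other term has modulus at most $|l\rho|^{-n}$.

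For even $n$, \eqref{eq:euler} now gives $|\psi^{(n)}(0)|=A_{n-1}$ and
\[
|\psi^{(n)}(h)|/A_{n-1}\le1-(1-\cos^n\theta)/s_{n-1}\le\exp\bigl(-c\min(1,nh^2)\bigr)
\]
with an absolute $c>0$. This proves (i) if $h_0\le1$, $p_*'h_0^2<2c$ and $2cn>p_*'$.

For odd $n$ we get
\[
F_{\bm p}(h)/A_{n-1}=e^{O(\theta^2)}\cos^n\theta\,|\sin n\theta|+O(3^{-n}).
\]
The choice $\theta=\rho/n$ gives the lower bound in (ii). With $v=n|\theta|$, the main term is at most $|\sin v|e^{-av^2/2}$, where $a=1/n-O(n^{-2})$. Use $\sin v\le e^{-(\rho-v)^2/2}$ for $v\le\rho$, and $|\sin v|\le1$ for $v>\rho$. In both cases the main term is at most $\exp\bigl(-\rho^2a/(2+2a)\bigr)$, which gives the upper bound.
\end{proof}

\section{Main Results: Sharp Bounds for Joint Cumulants}\label{sec:main}

\subsection{An Explicit Bound at Every Order}

\begin{theorem}\label{thm:explicit}
Let $n\ge3$, and let $\bm p$ be admissible with all $p_i\ge2$.
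\begin{enumerate}[label=(\roman*), leftmargin=*]
\item We have $C(\bm p)\le A_{n-1}+\frac12B_{n-2}\le\bigl(1+\frac{10}{n-1}\bigr)A_{n-1}$.
\item If $n$ is even and $X\overset d=-X$, then $|\kappa(X_1,\dots,X_n)|\le A_{n-1}\prod_i\|X_i\|_{p_i}$. Equality holds for $X_1=\dots=X_n=\eps_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each vertex of the polytope $\{a\in[0,\frac12]^n:\sum_ia_i\le1\}$ has at most two coordinates equal to $\frac12$, and its other coordinates vanish. By interpolation and the symmetry of $\kappa$, it suffices to treat $\bm p=(2,2,\infty,\dots,\infty)$. This is Proposition~\ref{prop:endpoint}. The second inequality in (i) follows from $B_{n-2}\le8A_{n-2}\le8\rho^2A_{n-1}/(n-1)$.

For (ii), work on $\C^n$ with the law of $X$. Taking the odd part of a function is a contraction on every $L^p$. Interpolate the multilinear form that sends $n$ functions to the joint cumulant of their odd parts, using the second assertion of Proposition~\ref{prop:endpoint}. Equality for $\eps_0$ is the identity $|\psi^{(n)}(0)|=A_{n-1}$.
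\end{proof}

\begin{table}[ht]
\centering
\caption{Coefficients in \eqref{eq:holder} for $p_1=\dots=p_n=n$.}
\begin{tabular}{@{}lrrrrrr@{}}
\toprule
$n$ & 4 & 5 & 6 & 7 & 8 & 9\\ \midrule
Raw, \cite{Zhang} & 26 & 150 & 1\,082 & 9\,366 & 94\,586 & 1\,091\,670\\
Centered, \cite{Zhang} & 4 & 11 & 56 & 267 & 1\,730 & 11\,643\\
Raw, Theorem~\ref{thm:explicit} & 4 & 9.5 & 28 & 99.5 & 419 & 2\,039.5\\ \midrule
Symmetric, \cite{Zhang} & 4 & 0 & 46 & 0 & 1\,114 & 0\\
Symmetric, best possible & 2 & 0 & 16 & 0 & 272 & 0\\ \bottomrule
\end{tabular}
\end{table}

\subsection{The Best Constant and All Extremizers}

\begin{theorem}\label{thm:main}
For every $p_*>1$ there is $n_0(p_*)$ such that the following hold for all $n\ge n_0(p_*)$ and all admissible $\bm p$ with $\min_ip_i\ge p_*$.
\begin{enumerate}[label=(\roman*), leftmargin=*]
\item $C(\bm p)=\max_{h\in\R}F_{\bm p}(h)$. The extremizers are exactly the vectors \eqref{eq:twopoint} in which $h$ maximizes $F_{\bm p}$. In particular, the best constant for real variables is also $C(\bm p)$.
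\item If $n$ is even, then $C(\bm p)=A_{n-1}$, and the extremizers are exactly the vectors $(a_1\eps_0,\dots,a_n\eps_0)$ with all $a_i\ne0$.
\item If $n$ is odd, then
\[
C(\bm p)=A_{n-1}\Bigl(1-\frac{\pi^2}{8n}+O(n^{-2})\Bigr)<A_{n-1},
\]
where the implied constant depends only on $p_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $h_0$ from Lemma~\ref{lem:twopoint}. By Proposition~\ref{prop:extremal}, for large $n$ every extremizer is a function of a single $\eps_h$ with $|h|\le h_0$.

Suppose first that $\sum_i1/p_i<1$. The laws on $\C^n$ with $\|X_i\|_{p_i}\le1$ for all $i$ form a weakly compact set. On this set every monomial $x^S$ is bounded in some $L^r$ with $r>1$, and is therefore uniformly integrable. Hence $\kappa$ is continuous and an extremizer exists. It follows that
\begin{equation}\label{eq:upper}
C(\bm p)\le\max_{|h|\le h_0}F_{\bm p}(h).
\end{equation}
If $\sum_i1/p_i=1$, apply this to bounded variables with exponents $\lambda\bm p$, and let $\lambda\downarrow1$. By density, \eqref{eq:upper} holds again.

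Since $F_{\bm p}(h)\le C(\bm p)$ for every $h$, we obtain the formula in (i). The description of the extremizers follows from the first paragraph and \eqref{eq:twopoint}. Lemma~\ref{lem:twopoint} then gives (ii) and (iii).
\end{proof}

\begin{corollary}\label{cor:single}
For $n\ge\max(3,n_0(2))$, the best constant in the inequality $|\kappa_n(X)|\le C_n\,\E|X|^n$ for one real variable is
\[
C_n=\max_{h\in\R}|\psi^{(n)}(h)|\,\cosh h\,\Bigl(\cosh\frac h{n-1}\Bigr)^{n-1}.
\]
If $n$ is also even, the best constants for raw moments, central moments and symmetric laws all equal $A_{n-1}$.
\end{corollary}

\begin{proof}
For $p_1=\dots=p_n=n$, the extremizer \eqref{eq:twopoint} with all $a_i=1$ has equal real components. For even $n$ it is centered and symmetric.
\end{proof}

\begin{remark}
Neither hypothesis of Theorem~\ref{thm:main}(ii) can be dropped. For $\bm p=(2,2,\infty,\infty)$ we have $F_{\bm p}(h)=|4-6/\cosh^2h|$, so $C(\bm p)=4>A_3$ by Theorem~\ref{thm:explicit}.

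For $\bm p=(1,\infty,\dots,\infty)$ and even $n$, let $X_2=\dots=X_n=Z$, where $Z=\ii$ with probability $s$ and $Z$ is a fair sign otherwise. Let $X_1=s^{-1}1_{\{Z=\ii\}}$. By Lemma~\ref{lem:wick}(ii), as $s\to0$ the modulus of the cumulant tends to $\sum_{j\text{ odd}}\binom{n-1}jA_{n-1-j}$. This is asymptotic to $\sinh(\pi/2)A_{n-1}$.
\end{remark}

\section{Analysis of the Riccati Equation}\label{sec:riccati}

\subsection{An Operator Form of the Zigzag Recursion}

Let $Z_1,\dots,Z_m$ satisfy $|Z_i|\le1$, and let them act on $L^2$ by multiplication. Let $P$ be the orthogonal projection onto the constants, and put $Q=I-P$ and $R=Q-P$. The operator $R$ is unitary. Therefore
\[
V_i=RZ_i\qquad\text{and}\qquad D_i=QZ_iP-PZ_iQ=\tfrac12(RZ_i-Z_iR)
\]
are contractions. For $t\in\C^m$ near $0$, put $Z=\sum_it_iZ_i$ and
\[
\Sigma=(P+Qe^Z)(Q+Pe^Z)^{-1},\qquad\Sigma_S=[t^S]\Sigma .
\]
In particular $\Sigma_\emptyset=I$.

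\begin{lemma}\label{lem:riccati}
We have $\Sigma_{\{i\}}=V_i$. If $|S|\ge2$ and $i\in S$, then
\begin{equation}\label{eq:rec}
2\Sigma_S=\sum_{T\sqcup T'=S\setminus\{i\}}\Sigma_T\,K\,\Sigma_{T'},
\end{equation}
where the sum is over ordered pairs, $K=V_i$ if $T$ or $T'$ is empty, and $K=D_i$ otherwise. Consequently $\|\Sigma_S\|\le A_{|S|}$ for every $S$.
\end{lemma}

\begin{proof}
The definition of $\Sigma$ gives
\[
(Q+Pe^Z)^{-1}=Q+P\Sigma,\qquad e^Z(Q+P\Sigma)=P+Q\Sigma,\qquad(Q-\Sigma P)e^Z=\Sigma Q-P .
\]
Differentiation gives $\partial_i\Sigma=(Q-\Sigma P)(\partial_ie^Z)(Q+P\Sigma)$. Since $\partial_ie^Z=Z_ie^Z=e^ZZ_i$, we obtain two expressions:
\[
\partial_i\Sigma=(Q-\Sigma P)Z_i(P+Q\Sigma)=(\Sigma Q-P)Z_i(Q+P\Sigma).
\]
With $G=\Sigma-I$, they read $(R-GP)Z_i(I+QG)$ and $(R+GQ)Z_i(I+PG)$. Their sum is
\[
2\partial_iG=2V_i+V_iG+GV_i+GD_iG .
\]
Comparing coefficients of $t^{S\setminus\{i\}}$ proves the two identities. The norm bound follows by induction from \eqref{eq:andre}.
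\end{proof}

We next compute the entries of $\Sigma$. Write $M=\E e^Z$, $\langle Y\rangle=\E[Ye^Z]/M$ and $\mathrm{Cov}_t(X,Y)=\langle XY\rangle-\langle X\rangle\langle Y\rangle$. By definition, $\Sigma$ maps $Qy+Pe^Zy$ to $Py+Qe^Zy$. Take first $y=1/M$, and then $y=Y-\langle Y\rangle$ for a centered $Y\in L^2$. This gives
\[
\Sigma1=\frac1M+\frac{e^Z}M-1,\qquad\Sigma Y=-\langle Y\rangle+e^Z(Y-\langle Y\rangle).
\]
Use the bilinear pairing $(X,Y)=\E[XY]$. For centered $X,Y\in L^2$ we conclude that
\begin{equation}\label{eq:entries}
(1,\Sigma1)=\frac1M,\quad(X,\Sigma1)=\langle X\rangle,\quad(1,\Sigma Y)=-\langle Y\rangle,\quad(X,\Sigma Y)=M\,\mathrm{Cov}_t(X,Y).
\end{equation}
The first entry and Lemma~\ref{lem:riccati} show that, for variables bounded by $1$,
\begin{equation}\label{eq:bounded}
|f_S|\le\|\Sigma_S\|\le A_{|S|},\qquad|W_S(Z_1,\dots,Z_m)|\le B_{|S|}.
\end{equation}

\subsection{Passing to Unbounded Variables}

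To interpolate without losing a constant factor, we need two of the variables to be merely square integrable. The tensor square of $\Sigma$ makes this possible.

\begin{proposition}\label{prop:endpoint}
Let $m\ge1$, $\|X\|_2,\|Y\|_2\le1$ and $|Z_i|\le1$. Then
\[
|\kappa(X,Y,Z_1,\dots,Z_m)|\le A_{m+1}+\tfrac12B_m .
\]
If $m$ is even and $(Z_1,\dots,Z_m)$ has a symmetric law, then the term $\frac12B_m$ can be omitted.
\end{proposition}

\begin{proof}
We may center $X$ and $Y$. The cumulant, which we denote by $\kappa$, is $[t^{[m]}]\mathrm{Cov}_t(X,Y)$. In $L^2\otimes L^2$ put $\widehat X=(X\otimes1+1\otimes X)/\sqrt2$, and define $\widehat Y$ likewise. These vectors have norm at most $1$. By \eqref{eq:entries},
\[
\bigl(\widehat X,(\Sigma\otimes\Sigma)\widehat Y\bigr)=\mathrm{Cov}_t(X,Y)-\langle X\rangle\langle Y\rangle=2\,\mathrm{Cov}_t(X,Y)-\langle XY\rangle .
\]
Taking coefficients gives
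\[
2\kappa=\sum_{S\subseteq[m]}\bigl(\widehat X,(\Sigma_S\otimes\Sigma_{[m]\setminus S})\widehat Y\bigr)+\E\bigl[XY\,W_{[m]}(Z_1,\dots,Z_m)\bigr].
\]
By Lemma~\ref{lem:riccati}, \eqref{eq:andre} and \eqref{eq:bounded}, the right side has modulus at most $2A_{m+1}+B_m$.

The identities \eqref{eq:entries} also give $\kappa=\sum_Sf_S\,(X,\Sigma_{[m]\setminus S}Y)$. In the symmetric case $f_S=0$ when $|S|$ is odd. For even $m$ it follows that
\[
|\kappa|\le\sum_{j\text{ even}}\binom mjA_jA_{m-j}=m!\,[t^m]\sec^2t=A_{m+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:apriori}
If $\bm p$ is admissible and $\|X_i\|_{p_i}\le1$ for all $i$, then $|\kappa_{[n]}|\le8A_{n-1}$ and $|f_S|\le16A_{|S|}$ for every $S\subseteq[n]$.
\end{lemma}

\begin{proof}
By interpolation, we may assume that one variable lies in the unit ball of $L^1$ and the others are bounded by $1$. Apply Lemma~\ref{lem:wick}(ii) and \eqref{eq:bounded}. They give $|\kappa_{[n]}|\le B_{n-1}\le8A_{n-1}$. For $|S|=k+1$ they give $|f_S|\le\sum_j\binom kjA_jB_{k-j}\le16A_{k+1}$.
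\end{proof}

\section{Rigidity of the Maximal Growth Rate}\label{sec:rigidity}

We now show that $f_S$ can be comparable to its bound \eqref{eq:bounded} only if most of the variables are close to multiples of one nearly fair sign.

\begin{proposition}\label{prop:rigid}
For every $\eta>0$ there is $k_0$ with the following property. Suppose that $k\ge k_0$, $|Z_1|,\dots,|Z_k|\le1$ and $|f_{[k]}|\ge\eta A_k$. Then there are a $\pm1$-valued variable $\eps$ and unimodular constants $\zeta_i$ such that
\[
|\E\eps|+\frac1k\sum_{i=1}^k\|Z_i-\zeta_i\eps\|_1\le\eta .
\]
\end{proposition}

Put $d_{ij}=1-|\kappa(Z_i,Z_j)|\in[0,1]$, and let $\delta_S$ be the average of $d_{ij}$ over distinct $i,j\in S$. Let $N_S=\|\Sigma_S\|/A_{|S|}\le1$.

For $|S|=k\ge2$ we split $S$ at random. Choose $i\in S$ uniformly, and then choose $T\sqcup T'=S\setminus\{i\}$ with probability $A_{|T|}A_{|T'|}/(2A_k)$. These probabilities add up to $1$ by \eqref{eq:andre}. Writing $\mathbb E$ for the average over this choice, \eqref{eq:rec} gives
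\begin{equation}\label{eq:split}
N_S\le\mathbb E[N_TN_{T'}].
\end{equation}
Given its size, each of $T$ and $T'$ is a uniform subset of $S$. By \eqref{eq:euler}, each size has probability $O(1/k)$.

\begin{lemma}\label{lem:loss}
There is an absolute $c>0$ such that $N_S\le1-c\,\delta_S$ whenever $|S|\ge5$ and $|Z_i|=1$ almost surely for all $i\in S$.
\end{lemma}

\begin{proof}
First let $5\le k=|S|\le9$. Iterate \eqref{eq:rec}, averaging over $i$ at every step. This writes $\Sigma_S/A_k$ as a convex combination of words of length $k$, in which each index $i$ occurs once, as $V_i$ or as $D_i$. The weights do not depend on the variables. Every word with no letter $D$ has positive weight. So does every word with exactly one letter $D$, provided that it is neither first nor last.

Fix a unit vector $x\in L^2$, and put $\gamma^2=1-\|\Sigma_Sx\|^2/A_k^2$. The words are contractions, so the variance of their values at $x$ is at most $\gamma^2$. Hence any two words of positive weight differ by $O(\gamma)$ at $x$. Each $V_i$ is now unitary, and $V_i-D_i=QZ_iQ-PZ_iP$. Comparing words that differ in one letter, we find
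\begin{equation}\label{eq:flip}
\|QZ_iQy\|_2+|\E Z_i|\,|\E y|=O(\gamma)
\end{equation}
whenever $y$ is obtained from $x$ by applying one, two or three distinct operators $V_l$ with $l\in S\setminus\{i\}$.

Fix distinct $i,j\in S$, and choose two further indices $l,l'$. Let $y_1=V_lx$ and $y_2=V_{l'}y_1$. Since $\|Z_{l'}Qy_1\|_2=\|Qy_1\|_2$, \eqref{eq:flip} gives $|\E y_2|\ge\|Qy_1\|_2-O(\gamma)$. If $\gamma$ is below a small absolute constant, one of the vectors $y\in\{y_1,y_2\}$ therefore has $|\E y|\ge\frac12$. For this $y$, \eqref{eq:flip} gives
\[
\E Z_i=O(\gamma),\qquad\E Z_j=O(\gamma),\qquad\|QV_iy-(\E y)Z_i\|_2=O(\gamma).
\]
Applying \eqref{eq:flip} to $V_iy$ and the index $j$ then gives $\|Q(Z_jZ_i)\|_2=O(\gamma)$. Thus $|\E[Z_iZ_j]|=1-O(\gamma^2)$, and so $d_{ij}=O(\gamma^2)$. The last bound is trivial when $\gamma$ is not small. Since $x$ was arbitrary, $\delta_S=O(1-N_S^2)$. This proves the lemma for $5\le k\le9$.

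For $k\ge10$ we use induction with the same $c$. The larger of $T,T'$ (take $T$ in a tie) has at least five elements, and the mean of its $\delta$ is $\delta_S$. Bound the other factor in \eqref{eq:split} by $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
For $0<\delta\le1$ put
\[
\lambda(\delta)=\limsup_{k\to\infty}\ \sup\{N_S:\ |S|=k,\ \delta_S\ge\delta\},
\]
where the supremum runs over all unimodular families. In the random splitting, both parts have at least $\sqrt k$ elements with probability $1-o(1)$. Given $|T|$, the variable $\delta_T$ has mean $\delta_S$ and variance $O(1/|T|)$. Indeed, two disjoint sampled pairs contribute a covariance $O(1/k)$, and the proportion of overlapping pairs of pairs is $O(1/|T|)$. The same holds for $T'$.

Chebyshev's inequality and \eqref{eq:split} now give $\lambda(\delta)\le\lambda(\delta')^2$ for all $0<\delta'<\delta$. Iterating through intermediate values and using Lemma~\ref{lem:loss}, we get
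\[
\lambda(\delta)\le\lambda(\delta/2)^{2^r}\le(1-c\delta/2)^{2^r}\qquad\text{for every }r\ge1.
\]
Hence $\lambda(\delta)=0$.

Now let $|Z_i|\le1$. Write $Z_i=r_ie^{\ii\alpha_i}$, and consider $e^{\ii\alpha_i}\bigl(r_i+\ii\sigma_i\sqrt{1-r_i^2}\bigr)$, where the $\sigma_i$ are fair signs independent of each other and of the $Z_j$. These variables are unimodular, and products over distinct indices have the same expectations as before. So $f_{[k]}$ and the $d_{ij}$ are unchanged. It follows that, for any fixed $\delta>0$ and large $k$, the hypothesis $|f_{[k]}|\ge\eta A_k$ forces $\delta_{[k]}<\delta$.

It remains to construct the sign from the original variables. By Cauchy--Schwarz, $(1-d_{ij})^2\le\E|Z_i|^2-|\E Z_i|^2$. Hence $|\E Z_i|^2$ and $1-\E|Z_i|^2$ are at most $2d_{ij}$. It follows that $|\E[Z_iZ_j]|\ge1-3d_{ij}$, and therefore
\begin{equation}\label{eq:conj}
\min_{|\zeta|=1}\|Z_j-\zeta\overline{Z_i}\|_2^2\le6d_{ij}.
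\end{equation}
By averaging, we can relabel so that $d_{12}+d_{23}+d_{31}+\frac1{k-1}\sum_{j\ne1}d_{1j}\le4\delta$. Applying \eqref{eq:conj} around the triangle $1,2,3$ shows that $Z_1$ is within $O(\sqrt\delta)$ of a unimodular multiple of $\overline{Z_1}$. So some unimodular multiple $Y$ of $Z_1$ has $\|\im Y\|_2=O(\sqrt\delta)$.

Let $\eps=1$ where $\re Y\ge0$, and $\eps=-1$ elsewhere. Then $|Y-\eps|^2\le1-|Y|^2+2(\im Y)^2$, so $\|Y-\eps\|_2=O(\sqrt\delta)$ and $\E\eps=O(\sqrt\delta)$. By \eqref{eq:conj} with $i=1$, suitable $\zeta_j$ give $\frac1k\sum_j\|Z_j-\zeta_j\eps\|_2=O(\sqrt\delta)$. Choosing $\delta$ small in terms of $\eta$ completes the proof.
\end{proof}

\section{Extremizers Take Two Values}\label{sec:extremal}

\begin{proposition}\label{prop:extremal}
Let $p_*>1$ and $h_0>0$. For all sufficiently large $n$ and all admissible $\bm p$ with $\min_ip_i\ge p_*$, every extremizer is a function of a single variable $\eps_h$ with $|h|\le h_0$.
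\end{proposition}

\begin{proof}
Suppose that there are counterexamples $X$ for a sequence $n\to\infty$. We pass to subsequences freely. All $O$ and $o$ terms refer to this sequence and are uniform in the indices.

Normalize $\|X_i\|_{p_i}=1$, and write $\kappa=\kappa_{[n]}$ and $W=W_{[n]}$. We remain free to multiply each $X_i$ by a unimodular constant. By Lemmas~\ref{lem:twopoint} and~\ref{lem:apriori},
\begin{equation}\label{eq:size}
1-o(1)\le|\kappa|/A_{n-1}\le8 .
\end{equation}
For $x\in\C^n$ put $\av(x)=\frac1n\sum_ix_i$ and $|x|_*=\frac1n\sum_i|x_i|$, and let $\one=(1,\dots,1)$. On any polydisk of fixed radius, Lemma~\ref{lem:apriori}, \eqref{eq:ratio} and $\partial_iW_S=W_{S\setminus\{i\}}$ give
\begin{equation}\label{eq:lip}
W_S(x)=O(A_{|S|}),\qquad W_S(x)-W_S(y)=O(A_{|S|})\,|x-y|_* .
\end{equation}
The first estimate holds for all $S$, and the second for $|S|\ge n/2$.

\smallskip\noindent
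\emph{Step 1: the contact set.}
Let $\mathcal D$ be the set of $x\in\C^n$ such that $|x_i|\le1$ whenever $p_i=\infty$. For $x\in\mathcal D$, perturb the law of $X$ as in Lemma~\ref{lem:wick}(iii), and differentiate \eqref{eq:holder} at $s=0$. This gives
\begin{equation}\label{eq:EL}
\re\frac{W(x)}\kappa\le\Phi(x):=\sum_{i:\,p_i<\infty}\frac{|x_i|^{p_i}-1}{p_i}.
\end{equation}
Both sides have mean zero at $x=X$. So $X$ lies almost surely in the set $\mathcal K\subseteq\mathcal D$ on which equality holds. We will show that $\mathcal K$ has two points.

Put $u_i(x)=W_{[n]\setminus\{i\}}(x)/\kappa$, which does not depend on $x_i$. If $x\in\mathcal K$, then $x_i$ maximizes $z\mapsto\re(zu_i(x))-|z|^{p_i}/p_i$. When $p_i=\infty$, it instead maximizes $\re(zu_i(x))$ on the unit disk. Hence $|x_i|^{p_i-1}=|u_i(x)|$ for finite $p_i$, and in all cases
\begin{equation}\label{eq:fixed}
x_i=J_i(u_i(x))\quad\text{if }u_i(x)\ne0,\qquad\text{where }J_i(u)=\bar u\,|u|^{p_i'-2}.
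\end{equation}

\smallskip\noindent
\emph{Step 2: the contact set is bounded.}
Let $x\in\mathcal K$. Suppose that the largest of the numbers $|x_l|^{p_l}$ with $p_l<\infty$ is $\ell>1$, and that it is attained at $l=i$. Then $\ell=|x_iu_i(x)|$.

Put $\theta=1-1/p_i$. For $T\not\ni i$ put $\theta_T=\sum_{l\in T}1/p_l\le\theta$. By convexity,
\[
|x^T|\le\ell^{\theta_T}\le1+(\theta_T/\theta)\,\ell^\theta .
\]
The average of $\theta_T$ over such sets of size $j$ is at most $j\theta/(n-1)$. Expand $W_{[n]\setminus\{i\}}$, and use Lemma~\ref{lem:apriori}, \eqref{eq:ratio} and \eqref{eq:size}. We obtain
\[
\ell\le O(1)\,\ell^{1/p_i}\sum_{j\ge0}\frac{\rho^j}{j!}\Bigl(1+\frac{j\,\ell^\theta}{n-1}\Bigr)=O\bigl(\ell^{1/p_*}+\ell/n\bigr).
\]
Since $p_*>1$, it follows that $\ell=O(1)$. Thus there is a constant $L\ge1$ such that
\begin{equation}\label{eq:L}
|x_i|\le L^{1/p_i}\le1+L/p_i\qquad(x\in\mathcal K,\ i\in[n]).
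\end{equation}
In particular, the $X_i$ are uniformly bounded.

\smallskip\noindent
\emph{Step 3: all components are close to one sign.}
The variables $Z_i=L^{-1/p_i}X_i$ are bounded by $1$, and their joint cumulant has modulus at least $|\kappa|/L$. By Lemma~\ref{lem:wick}(ii), that cumulant equals
\[
\sum_{T\subseteq[n-1]}\tilde f_{[n-1]\setminus T}\,\E\Bigl[Z_n\prod_{i\in T}Z_i\Bigr],
\]
where $\tilde f$ refers to the $Z_i$. By \eqref{eq:bounded} and \eqref{eq:ratio}, the sets $T$ of size $j$ contribute at most $A_{n-1}\rho^{j+1}/j!$. This is summable in $j$, so some $S$ with $n-|S|=O(1)$ has $|\tilde f_S|/A_{|S|}$ bounded away from zero. Apply Proposition~\ref{prop:rigid} to this set, use \eqref{eq:L}, and rotate the $X_i$. We obtain a sign $\eps$ with
\begin{equation}\label{eq:avclose}
\E\eps=o(1),\qquad\E|X-\eps\one|_*=o(1).
\end{equation}

Let $n-|S|$ be bounded. By \eqref{eq:lip} and \eqref{eq:avclose}, $\|W_S(X)-W_S(\eps\one)\|_1=o(A_{|S|})$. Since $\E W_S(X)=0$, this yields
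\begin{equation}\label{eq:odd}
W_S(-\one)=-W_S(\one)+o(A_{|S|}),\qquad\|W_S(X)-\eps W_S(\one)\|_1=o(A_{|S|}).
\end{equation}
In particular $\|u_i(X)-\eps u_i(\one)\|_1=o(1)$. Lemma~\ref{lem:wick}(ii) then gives
\begin{equation}\label{eq:one}
1=\E[X_iu_i(X)]=u_i(\one)\,\E[X_i\eps]+o(1),
\end{equation}
so $1-o(1)\le|u_i(\one)|=O(1)$. The maps $J_i$ are odd and equicontinuous on compact annuli. Hence \eqref{eq:fixed} and the boundedness of $X_i$ give $\|X_i-\eps J_i(u_i(\one))\|_1=o(1)$.

The modulus of $J_i(u_i(\one))$ is $|u_i(\one)|^{p_i'-1}\ge1-o(1)$. It is at most $1+o(1)$ because $\|X_i\|_1\le1$. After rotating the $X_i$ once more, we therefore have
\begin{equation}\label{eq:allclose}
\max_i\|X_i-\eps\|_1=o(1).
\end{equation}
The rotated vector still satisfies \eqref{eq:avclose}, and hence \eqref{eq:odd} and \eqref{eq:one}. Thus $u_i(\one)=1+o(1)$.

\smallskip\noindent
\emph{Step 4: the limit of the Wick polynomial.}
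Put $c_T=W_{[n]\setminus T}(\one)/A_{n-|T|}$. These numbers are uniformly bounded by \eqref{eq:lip}. For $|T|$ fixed and $j\in T$, Lemma~\ref{lem:wick}(ii), \eqref{eq:odd} and \eqref{eq:allclose} give
\begin{equation}\label{eq:cT}
c_T=\kappa_{([n]\setminus T)\cup\{j\}}/A_{n-|T|}+o(1).
\end{equation}
The main term depends only on $T\setminus\{j\}$. So replacing one element of $T$ changes $c_T$ by $o(1)$. Along a subsequence, therefore, $c_T\to c_k$ uniformly over the sets of each fixed size $k$. We may also assume that $\kappa/A_{n-1}\to\omega$. Then $|\omega|\ge1$ and $c_1=\omega$.

Taylor's formula reads $W(x)=\sum_TW_{[n]\setminus T}(\one)(x-\one)^T$. On a polydisk of fixed radius, the average of $(x-\one)^T$ over $|T|=k$ is $(\av(x)-1)^k+o(1)$ for each fixed $k$. By \eqref{eq:ratio} and dominated convergence, uniformly on such a polydisk,
\begin{equation}\label{eq:limit}
\frac{\rho\,W(x)}{n\kappa}=g(\av(x))+o(1),\qquad g(z)=\frac1\omega\sum_{k\ge0}c_k\frac{\rho^k(z-1)^k}{k!}.
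\end{equation}
Expanding at $-\one$ instead and using \eqref{eq:odd}, we find that $g(z)=-g(z+2)$.

The entire function $g$ is thus a Fourier series in $e^{\ii l\rho z}$ with $l$ odd. It satisfies $g(z)=O(e^{\rho|z|})$. Computing the Fourier coefficients on distant horizontal lines shows that those with $|l|\ge3$ vanish. Since $g'(1)=\rho$, we obtain
\[
g(z)=-\cos\rho z+\beta\sin\rho z .
\]
Evaluating $g''(1)$ gives $\beta=-c_2/\omega$.

By \eqref{eq:EL} at $\pm\one$, we have $\re g(\pm1)\le0$. Hence $\beta=\ii b$ with $b$ real. At most one exponent is smaller than $2$, so Theorem~\ref{thm:explicit} applies to $\kappa_{[n]\setminus\{i\}}$ for a suitable $i$. With \eqref{eq:cT} it gives $|c_2|\le1$, and so $|b|\le1$. Now
\[
\re g(\xi+\ii\upsilon)=-\cos(\rho\xi)\,\bigl(\cosh\rho\upsilon+b\sinh\rho\upsilon\bigr),
\]
which is strictly negative on the closed unit disk except at $\pm1$.

For $x\in\mathcal K$ we have $\Phi(x)\ge-1$, so \eqref{eq:limit} gives $\re g(\av(x))\ge-o(1)$. By \eqref{eq:L}, $\frac1n\sum_i|x_i|^2\le1+o(1)$. It follows first that $\av(x)=\pm1+o(1)$, and then that $\frac1n\sum_i|x_i\mp1|^2=o(1)$. Hence $\mathcal K=\mathcal K_+\cup\mathcal K_-$, where $|x\mp\one|_*=o(1)$ uniformly on $\mathcal K_\pm$.

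\smallskip\noindent
\emph{Step 5: each part is a single point.}
Let $x,y\in\mathcal K_+$, and put $d=x-y$ and $\Delta=\max_i|d_i|$. On the segment from $y$ to $x$, \eqref{eq:lip} gives $u_i=1+o(1)$. It also gives, for $j\ne i$,
\[
\partial_ju_i=\frac{W_{[n]\setminus\{i,j\}}}\kappa=\frac{\rho c_2/\omega+o(1)}n=\frac{-\ii\rho b+o(1)}n .
\]
Therefore $u_i(x)-u_i(y)=\tau+o(\Delta)$, where $\tau=-\ii\rho b\av(d)$.

The real differential of $J_i$ at $1$ is $w\mapsto(p_i'-1)\re w-\ii\im w$. The second derivatives of $J_i$ near $1$ are bounded uniformly in $i$. So \eqref{eq:fixed} gives
\begin{equation}\label{eq:diff}
d_i=(p_i'-1)\re\tau-\ii\im\tau+o(\Delta).
\end{equation}
Average over $i$, using $\sum_i(p_i'-1)\le p_*'$. We get $\av(d)=-\ii\im\tau+o(\Delta)$, and hence
\[
\tau=-\rho b\im\tau+o(\Delta).
\]
Taking imaginary parts shows that $\im\tau=o(\Delta)$, and then $\tau=o(\Delta)$. Now \eqref{eq:diff} gives $\Delta=o(\Delta)$, so $x=y$ for large $n$. The same argument for the extremizer $-X$, whose contact set is $-\mathcal K$, shows that $\mathcal K_-$ has at most one point.

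Thus $X$ takes at most two values. By \eqref{eq:avclose}, each has probability $\frac12+o(1)$. So $X$ is a function of some $\eps_h$ with $h=o(1)$, contrary to the choice of the sequence.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Mixed Cumulants of Independent Sums}

For $r\ge3$, put $K_r=A_{r-1}$ if $r\ge n_0(2)$, and $K_r=A_{r-1}+\frac12B_{r-2}$ otherwise.

\begin{proposition}
Let $Y_1,\dots,Y_N$ be independent random vectors in $\R^d$ with finite $r$-th moments, and let $S_N=\sum_kY_k$.
\begin{enumerate}[label=(\roman*), leftmargin=*]
\item For all $a_1,\dots,a_r\in\R^d$,
\[
|\kappa(a_1\cdot S_N,\dots,a_r\cdot S_N)|\le K_r\prod_{j=1}^r\Bigl(\sum_{k=1}^N\E|a_j\cdot Y_k|^r\Bigr)^{1/r}.
\]
\item If $d=1$, each $Y_k$ takes values in an interval of length $2b$, and $S_N$ has variance $\sigma^2>0$, then
\[
|\kappa_r(S_N/\sigma)|\le K_r\,(b/\sigma)^{r-2}.
\]
\end{enumerate}
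For even $r\ge n_0(2)$ and every $N$, sums of independent fair signs give equality in both bounds.
\end{proposition}

\begin{proof}
Joint cumulants are additive over independent vectors. For (i), apply Theorem~\ref{thm:explicit} or~\ref{thm:main} to each summand with $p_j=r$, and then apply H\"older's inequality to the sum over $k$. For (ii), use $\bm p=(2,2,\infty,\dots,\infty)$. Subtract the mean of $Y_k$ in the first two arguments, and the midpoint of its interval in the others. The equality cases follow from $|\kappa_r(\eps_0)|=A_{r-1}$.
\end{proof}

\section{Discussion and Conclusion}

\paragraph{The Role of Cancellation.}
Taking absolute values in the partition formula loses an exponential factor. The recursion \eqref{eq:rec} performs the cancellation first, and leaves products of contractions whose total weight is a zigzag number. Heavy tails do not change the outcome at high order, because extremality itself forces the bound \eqref{eq:L}. The exponents then affect only the choice of the coin and of the shifts in \eqref{eq:twopoint}.

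\paragraph{Remaining Questions.}
The proof of Proposition~\ref{prop:extremal} uses compactness and gives no numerical value of $n_0$. Below that threshold, and for exponents $p_i\ge2$, we have in general only the upper bound of Theorem~\ref{thm:explicit} and the lower bound $\sup_hF_{\bm p}(h)$. It is natural to ask whether $C(n,\dots,n)=A_{n-1}$ for every even $n$. We have also not determined the best constant for central moments at odd orders, since the extremizers \eqref{eq:twopoint} are then not centered.

\end{document}
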